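# Debiased Variance Driven Exploration: The Optimal Constant and the Minimax Remainder for Smooth Decision Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance Driven Exploration (VarDE) distributes $T$ samples among $n$ noisy components to reduce the variance of a smooth function of their empirical means. Its known guarantee is $O(1/T)$, under a variance floor and nonvanishing influence weights. We first prove that the same rule has variance $C_\star/T+O(T^{-2})$ when the floor lies below the true variances, where $C_\star$ is the oracle constant. We then remove both conditions with a debiased rule, DeVarDE, and determine the minimax excess of the mean squared error over $C_\star/T$. Throughout the regime in which the oracle can be approached, our upper and lower bounds agree up to universal constants in the budget, the dimension, the gradient size and both curvature parameters. With unit gradient and curvature bounds, the excess is $\Theta(nT^{-4/3})$, and approaching the oracle is possible exactly when $T\gg n^3$. For LogSumExp on $K$ arms at temperature $\tau$, we reduce this budget to $K/\tau^2$ and show that this order is necessary.

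## 1 Introduction

Many exploration problems ask for an accurate value of $f(\mu)$, where $f$ is known and $\mu\in[0,1]^n$ is observed one noisy coordinate at a time. An oracle that knows the gradient $w=\nabla f(\mu)$ and the standard deviations $\sigma_i$ samples component $i$ in proportion to $|w_i|\sigma_i$. Its first-order variance is $C_\star/T$, where
$$C_\star=\Big(\sum_i|w_i|\sigma_i\Big)^2 .$$

Luong et al. (2026) introduced VarDE, a greedy rule that imitates this oracle using empirical quantities. Their main theorem (Theorem 3.7) bounds its variance by $O(1/T)$, provided that no partial derivative of $f$ vanishes anywhere and the variance estimates are floored. They identify $C_\star$ as the target constant by a heuristic argument. This leaves open whether the constant is attained, and how many samples that takes.

A stylized example shows why the second question matters. Let
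$$f(x)=x_1+\tfrac12\sum_{i\ge2}\big(x_i-\tfrac12\big)^2,$$
and let all components be fair coins. The oracle samples only the first one. A learner has to check that the other $n-1$ have no influence, and its errors on them accumulate. With any fixed counts $N_i$, the plug-in value $f(\hat\mu)$ has bias $\sum_{i\ge2}1/(8N_i)\ge(n-1)^2/(8T)$. It therefore needs $T\gg n^4$ to approach the oracle. We show that the right budget for functions of this regularity is $n^3$. Table 1 lists several cases of our results.

**Table 1.** Worst-case excess of the mean squared error over $C_\star/T$ when $\|\nabla f(\mu)\|_1\le1$. Here $M$ bounds the Hessian and $L$ is its Lipschitz constant.

| Decision functions | Budget threshold | Excess beyond the threshold |
|---|---|---|
| Linear | $n$ | $\Theta(n^{1/3}T^{-4/3})$ |
| $M=1$, $L\le1$ | $n^3$ | $\Theta(nT^{-4/3})$ |
| $M=1$, $L=\infty$ | $n^4$ | $\Theta(n^{4/3}T^{-4/3})$ |
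| LogSumExp, $K$ arms | $K/\tau^2$ | $O(K^{1/3}T^{-4/3}+K^{1/2}\tau^{-1}T^{-3/2})$ |

**Contributions.**

- **The exact constant of VarDE.** For the unchanged rule under its original assumptions, Theorem 3.3 identifies the leading constant. The remainder is $O(T^{-2})$ unless a true variance equals the floor.
- **Variance decay without nondegeneracy.** Theorem 3.6 gives a finite-sample bound with leading term exactly $C_\star/T$. Influence weights and variances may vanish, and the rule has no tuning parameter.
- **A matching lower bound.** Theorem 3.7 shows that no adaptive sampling rule and no estimator can improve the worst-case remainder by more than a universal factor.
- **A budget linear in the number of arms.** For LogSumExp, Theorems 4.1 and 4.2 show that the budget needed to approach $C_\star/T$ has order $K/\tau^2$.

## 2 Related Work

**Adaptive stratified sampling.** For linear $f$, the oracle is the allocation of Neyman (1934). Étoré and Jourdain (2010) attain it asymptotically, as do Morikawa et al. (2026) with a randomized version of the greedy score used by VarDE. Carpentier and Munos (2012) show that the minimax excess of the proxy $\sum_iw_i^2\sigma_i^2/N_i$ is $n^{1/3}T^{-4/3}$ up to a logarithmic factor. The rate in the first row of Table 1, and the use of rare Bernoulli events to obtain it, come from their work. For the mean squared error itself, Carpentier et al. (2015) prove remainders $\tilde O(T^{-3/2})$ on nondegenerate instances and $\tilde O(T^{-7/6})$ in general. Yu et al. (2019) obtain regret $\tilde O(T^{-2})$ in a nondegenerate setting. In all these problems the influence weights are known. Our main subject is the additional cost of curvature, which makes the weights unknown and biases the plug-in estimate.

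**Nonlinear functions of sampled means.** Hardwick and Stout (1996) compute Bayes allocations for polynomials of two Bernoulli means. The closest work is that of Baharav et al. (2022). At constant confidence, they estimate a function with $M$-Lipschitz gradient to accuracy $a$ using
$$O\big(\|\nabla f(\mu)\|_1^2/a^2+Mn^2\log n/a\big)$$
samples. They extend the method to unknown variances and improve $n^2$ to $n^{3/2}$ for $f=\|\cdot\|_2^2$. Their guarantees lose a constant factor in the leading term, and their lower bound covers linear functions and static allocations. Baharav et al. (2024) give PAC guarantees for adaptive softmax computation. We keep the exact leading constant and prove lower bounds for the curvature terms against all adaptive methods.

**Smooth functional estimation.** Correcting a plug-in estimate by unbiased estimates of its Taylor terms goes back to Ibragimov et al. (1986). Koltchinskii and Zhilova (2021) and Chang and Kuchibhotla (2026) develop debiasing in high dimension. Lower bounds built from bumps on a packing appear in Nemirovski (2000) and Koltchinskii and Zhilova (2021). We use both ideas. Those works take the design as given, whereas our learner chooses its design after seeing $f$. To handle this, we place the bumps on a linear code, following the coset coding of Ozarow and Wyner (1984).

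## 3 Debiased Variance Driven Exploration

### 3.1 Preliminaries and evaluation

Component $i\in[n]$ produces i.i.d. observations in $[0,1]$ with mean $\mu_i$ and variance $\sigma_i^2$, independently of the other components. Other bounded ranges follow by rescaling. A *method* selects at most $T$ observations adaptively, possibly at random, and returns an estimate $\hat Y$. We evaluate it by $\mathbb E(\hat Y-f(\mu))^2$, which is at least $\operatorname{Var}[\hat Y]$. Unless stated otherwise, $c,C>0$ are universal constants whose values may change between occurrences.

**Roadmap.** We begin with VarDE itself, then introduce the debiased rule, and finally show that its remainder is optimal. Appendix A contains the proofs.

**Assumption 3.1 (Regularity).** The function $f$ is twice continuously differentiable near $D=[0,1]^n$, and for all $x,y\in D$,
$$\|H_f(x)\|_{\rm op}\le M,\qquad \|H_f(x)-H_f(y)\|_{\rm op}\le L\|x-y\|_2 .$$

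We allow $L=\infty$, which drops the second condition. We write $\mathcal F(M,L)$ for this class and $w=\nabla f$ for the influence weights.

### 3.2 Variance Analysis of VarDE

After a fixed positive number of initial samples per component, VarDE repeatedly selects
$$\arg\max_i\ \frac{w_i(\hat\mu)^2\max(\hat\sigma_i^2,\bar\sigma^2)}{N_i(N_i+1)} .$$
Here $\hat\mu_i,\hat\sigma_i^2,N_i$ are the current empirical mean, empirical variance and count, and $\bar\sigma>0$ is the floor. After $t$ samples it reports $Y_t=f(\hat\mu(t))$. The next assumption, taken from Luong et al. (2026), is used only in this subsection.

**Assumption 3.2 (Nonvanishing influence).** For some $\rho>0$, $|w_i|\ge\rho$ on $D$ for every $i$.

**Theorem 3.3 (Exact variance decay of VarDE).** *Suppose Assumptions 3.1 and 3.2 hold with $L<\infty$. Let $p$ be the probability vector with $p_i\propto|w_i(\mu)|\max(\sigma_i,\bar\sigma)$, and put $C(p)=\sum_iw_i(\mu)^2\sigma_i^2/p_i$. If $\sigma_i\ne\bar\sigma$ for all $i$, then*
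$$\mathbb EN_i(t)=p_it+O(1),\qquad \operatorname{Var}[Y_t]=\frac{C(p)}t+O(t^{-2}).$$
*If some $\sigma_i=\bar\sigma$, the variance expansion holds with remainder $O(t^{-3/2})$. The same expansions hold for the mean squared error. If $\bar\sigma\le\min_i\sigma_i$, then $C(p)=C_\star$.*

The order $t^{-2}$ cannot be improved in general. For one fair coin and $f(x)=x+\frac12(x-\frac12)^2$, the variance is exactly $\frac1{4t}+\frac{t-1}{32t^3}$. Our proof does not use the variance decomposition of Luong et al. (2026), whose moment calculations treat the counts as fixed.

### 3.3 Debiased Sampling Rule

The implied constants in Theorem 3.3 depend on the instance, on $n$, on $\rho$ and on the floor. We now give a rule with a uniform guarantee. Assume $T\ge2^{15}n$ and define
$$\Phi(m)=\frac{M^2n}{m^2}+\min\Big\{\frac{M^2n^2}{m^2},\frac{L^2n^3}{m^3}\Big\},\qquad
\mathcal M=\big\{2^j\lceil(T/n)^{2/3}\rceil:j\ge0\big\}\cap\Big[1,\frac T{16n}\Big].$$
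The grid $\mathcal M$ is nonempty. A *batch of size $m$* consists of $m$ fresh observations of every component.

**Algorithm 1 (DeVarDE).**

1. *Search.* For $m\in\mathcal M$ in increasing order, draw a batch of size $m$ with mean vector $y_m$. Stop once $\|w(y_m)\|_1^2\,nm/T^2\ge\Phi(m)$ or $m=\max\mathcal M$. Keep this $m$.
2. *Pilot.* Draw three batches of size $m$, with mean vectors $x,U,V$. From two further batches $(X_{il})$ and $(X'_{il})$, compute
$$\tilde\sigma_i^2=\frac1m\Big(1+\frac12\sum_{l=1}^m(X_{il}-X'_{il})^2\Big).\tag{3.1}$$
3. *Greedy phase.* Restart the counts and sample each component once. Spend the remaining budget by repeatedly selecting $\arg\max_i w_i(x)^2\tilde\sigma_i^2/N_i^2$, breaking ties by index. Let $\bar X$ be the mean vector of this phase.
4. *Output*
$$\hat Y=f(x)+w(x)^\top(\bar X-x)+\tfrac12(U-x)^\top H_f(x)(V-x).$$

The estimate (3.1) has a controlled reciprocal however small the true variance is.

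**Lemma 3.4 (Regularized variance).** *$\mathbb E\tilde\sigma_i\le\sigma_i+m^{-1/2}$ and $\mathbb E[\sigma_i^2/\tilde\sigma_i]\le\sigma_i$.*

From now on, $G>0$ is any upper bound on $\|w(\mu)\|_1$, so that $C_\star\le G^2/4$. The algorithm does not use $G$.

**Proposition 3.5 (Risk at a given pilot size).** *Under Assumption 3.1, conditionally on a search that ends at $m$,*
$$\mathbb E(\hat Y-f(\mu))^2\le\frac1{T-8nm}\Big(\sqrt{C_\star}+\frac{G+Mn}{2\sqrt m}\Big)^2+\Phi(m).$$

A larger pilot reduces $\Phi$ but leaves fewer samples for the greedy phase. The search balances these two costs. To state the result, let $\varepsilon=\max(\varepsilon_1,\varepsilon_2,\varepsilon_3)$, where
$$\varepsilon_1=\Big(\frac nT\Big)^{1/3},\qquad
\varepsilon_2=\Big(\frac{M^2n^3}{G^2T}\Big)^{1/3},\qquad
\varepsilon_3=\min\Big\{\Big(\frac{M^2n^4}{G^2T}\Big)^{1/3},\Big(\frac{Ln^3}{GT}\Big)^{1/2}\Big\}.$$
These are the relative costs of learning the variances, learning the influence weights, and controlling the bias.

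**Theorem 3.6 (Variance decay of DeVarDE).** *Under Assumption 3.1, for $T\ge2^{15}n$,*
$$\operatorname{Var}[\hat Y]\le\mathbb E(\hat Y-f(\mu))^2\le\frac{C_\star}T+C\min_{m\in\mathcal M}\Big\{\frac{G^2nm}{T^2}+\Phi(m)\Big\}.$$
*If $\varepsilon\le1$, the last term is at most $CG^2\varepsilon/T$.*

Taking $m=\max\mathcal M$ in the bound shows that root mean squared error $a$ is reached with a budget of order
$$n+\frac{G^2}{a^2}+\frac{Mn^{3/2}}a+n^2\min\Big\{\frac Ma,\Big(\frac La\Big)^{2/3}\Big\}.$$
The last two terms replace the term $Mn^2\log n/a$ of Baharav et al. (2022).

### 3.4 Optimality

Define the minimax remainder
$$\mathcal E_T=\sup_{f\in\mathcal F(M,L)}\ \inf_{\text{methods}}\ \sup_{\text{instances}:\ \|w(\mu)\|_1\le G}\Big\{\mathbb E(\hat Y-f(\mu))^2-\frac{C_\star}T\Big\}.$$
A method may depend on $f$, $G$ and $T$, and may be biased.

**Theorem 3.7 (Minimax remainder).** *For all $n\ge2$, $T\ge Cn$, $G>0$, $M\ge0$ and $L\in[0,\infty]$, we have $\mathcal E_T\ge cG^2\min(\varepsilon,1)/T$. Hence, whenever $\varepsilon\le1$,*
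$$c\,\frac{G^2\varepsilon}T\le\mathcal E_T\le C\,\frac{G^2\varepsilon}T .$$

**Remark 3.8 (Budget threshold).** Among budgets $T\ge Cn$, the remainder is negligible on the oracle's scale $G^2/T$ if and only if
$$T\gg n+\frac{M^2n^3}{G^2}+\min\Big\{\frac{M^2n^4}{G^2},\frac{Ln^3}G\Big\}.$$
The term $M^2n^3/G^2$ is forced by a quadratic function, so no further smoothness assumption can remove it.

## 4 Application: The LogSumExp Decision Function

### 4.1 Problem Setting

The applications of Luong et al. (2026) are built on
$$f(x)=\tau\log\sum_{i=1}^Ke^{x_i/\tau},\qquad w_i(x)=\frac{e^{x_i/\tau}}{\sum_je^{x_j/\tau}} .$$
We take $0<\tau\le1$. Their lower bound on the counts becomes informative only at budgets of order $Ke^{1/\tau}$. Theorem 3.6 applies with $G=1$ and $M=1/(2\tau)$ and already gives a polynomial budget. Using the exponential structure makes it linear in $K$.

### 4.2 DeVarDE–LSE Algorithm

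We replace the Taylor correction by the Poisson estimator of an exponential (Beskos et al., 2006). Set
$$\varepsilon_\tau=\max\Big\{\Big(\frac KT\Big)^{1/3},\Big(\frac K{\tau^2T}\Big)^{1/2}\Big\},\qquad m=\lceil\varepsilon_\tau T/K\rceil .$$

**Algorithm 2 (DeVarDE–LSE).**

1. Use three batches of size $m$ to compute a mean vector $x$ and, independently, the estimates (3.1).
2. Draw independent $N_i\sim\operatorname{Poisson}(\lambda_i)$, where
$$\lambda_i=m+(T-5Km)\frac{w_i(x)\tilde\sigma_i}{\sum_jw_j(x)\tilde\sigma_j}.$$
3. If $\sum_iN_i>T-3Km$, return $f(x)$. Otherwise draw $N_i$ fresh observations $X_{il}$ of each arm and return
$$\hat Y=\tau\log\sum_ie^{x_i/\tau}\prod_{l=1}^{N_i}\Big(1+\frac{X_{il}-x_i}{\tau\lambda_i}\Big).$$

### 4.3 Theoretical Guarantees

The following results are proved in Appendix B.

**Theorem 4.1 (Variance decay of DeVarDE–LSE).** *If $T\ge2^{15}K/\tau^2$, then on every instance*
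$$\mathbb E(\hat Y-f(\mu))^2\le\frac{C_\star+C\varepsilon_\tau}T .$$

**Theorem 4.2 (Necessary budget).** *There are universal $c_1,\tau_0,K_0>0$ such that the following holds for $K\ge K_0$, $\tau\le\tau_0$ and $T=\lfloor c_1K/\tau^2\rfloor$. Every method has mean squared error at least $1/T\ge4C_\star/T$ on some Bernoulli instance.*

## 5 Discussion and Future Work

VarDE attains its intended constant when the floor is inactive and the influence weights do not vanish. Without these conditions the constant remains attainable, and Theorem 3.7 gives the exact order of the cost of attaining it.

**Limitations.** The debiased rules need the budget in advance, and their numerical constants are not optimized. Theorem 3.7 is a worst-case statement over $f$, and particular functions can be easier. For LogSumExp we prove optimality of the budget threshold, but not of the remainder. Our results concern the decision variable and do not address the probability of selecting a wrong arm.

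**Future work.** Natural next steps are an anytime version of DeVarDE, the minimax remainder for each fixed $f$, and dependent observations of the kind that arise in tree search.

# Appendix

## A Proofs for Section 3

### A.1 Auxiliary tracking guarantee

In A.1 and A.2, $t$ is large and constants may depend on everything except $t$. We write $O_*(a_t)$ for a random quantity whose $L^q$ norm is $O(a_t)$ for every finite $q$.

Let $\theta_i=(\mathbb EX_i,\mathbb EX_i^2)$, and let $\hat\theta_i(t)$ be its empirical version. The vectors $\theta$ and $\hat\theta(t)$ lie in the compact convex set $\Theta=\{(u_i,v_i)_{i\le n}:u_i^2\le v_i\le u_i\}$. On $\Theta$ define
$$s_i=|w_i(u)|\max(v_i-u_i^2,\bar\sigma^2)^{1/2},\qquad \pi_i=s_i\Big/\sum_js_j .$$
These functions are Lipschitz and lie between positive constants, and $\pi(\theta)=p$.

Put $Z_i(t)=N_i(t)(\hat\theta_i(t)-\theta_i)$, with $Z_i=0$ before component $i$ is first sampled. Then $Z$ is a martingale in $\mathbb R^{2n}$ with bounded increments.

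**Lemma A.1 (Tracking).** *$N_i(t)=t\,\pi_i(\hat\theta(t))+O_*(1)$.*

*Proof.* Let $J_i(r)=N_i(r)/s_i(\hat\theta(r))$. Suppose the rule selects $j$ at time $r$, meaning for sample $r+1$. Since $N\le\sqrt{N(N+1)}\le N+\frac12$,
$$J_j(r)\le J_i(r)+C\qquad\text{for all }i.\tag{A.1}$$
Applying this at the last selection of the most sampled component gives $N_i(t)\ge ct$ for all $i$, as in Luong et al. (2026).

For a constant $\beta>0$ chosen below, set
$$\Xi=\max_{0\le u\le t}\big(\|Z(t)-Z(t-u)\|_2-\beta u\big)\ge0 .$$
Azuma's inequality gives $\Pr(\Xi>z)\le\sum_{u\ge1}Ce^{-c(z+\beta u)^2/u}\le C_\beta e^{-2c\beta z}$, so $\Xi=O_*(1)$. It suffices to bound the tracking error by a constant times $1+\Xi$. This is trivial if $\Xi>\beta t$. Assume therefore that $\Xi\le\beta t$, which implies $\|Z(r)\|_2\le4\beta t$ for all $r\le t$.

Fix $j$, and let $r_0=t-u<t$ be its last selection time. Since $r_0+1\ge N_j(t)\ge ct$, all counts on $[r_0,t]$ are at least a constant times $t$. For $r$ in this interval,
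$$\hat\theta_i(r)-\hat\theta_i(r_0)=\frac{Z_i(r)-Z_i(r_0)}{N_i(r)}-Z_i(r_0)\frac{N_i(r)-N_i(r_0)}{N_i(r)N_i(r_0)} .$$
Hence $t\|\hat\theta(r)-\hat\theta(r_0)\|_2\le C(\Xi+\beta u)$, and so
$$\Big|J_i(r)-J_i(r_0)-\frac{N_i(r)-N_i(r_0)}{s_i(\hat\theta(r))}\Big|\le C(\Xi+\beta u).$$
The count $N_j$ grows by only one on $[r_0,t]$. Together with (A.1) at $r_0$, this gives, for all $i$ and $r\in[r_0,t]$,
$$J_i(r)-J_j(r)\ge c_2\big(N_i(r)-N_i(r_0)\big)-C_2(1+\Xi+\beta u),\tag{A.2}$$
where $c_2,C_2$ do not depend on $\beta$.

Some component $i$ is selected at least $u/n$ times during $r_0,\dots,t-1$. At the last of these times, the left side of (A.2) is at most $C$ by (A.1), and $N_i(r)-N_i(r_0)\ge u/n-1$. Choosing $\beta=c_2/(2nC_2)$ yields $u\le C(1+\Xi)$.

Now (A.2) at $r=t$ gives $J_j(t)-J_i(t)\le C(1+\Xi)$, and this holds for all $i,j$. The identity $N_i-t\pi_i=s_i\big(J_i-\sum_k\pi_kJ_k\big)$ at time $t$ completes the proof. ∎

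### A.2 Proof of Theorem 3.3 (Exact Variance Decay of VarDE)

**Leading term.** Since $Z(t)=O_*(t^{1/2})$ and $N_i\ge ct$, we have $\hat\theta-\theta=O_*(t^{-1/2})$. Lemma A.1 then gives
$$N_i=tp_i+O_*(t^{1/2}),\qquad \hat\theta_i-\theta_i=\frac{Z_i}{tp_i}+O_*(t^{-1}).\tag{A.3}$$
Let $S_i$ be the first coordinate of $Z_i(t)$, and put $A=\sum_iw_i(\mu)S_i/p_i$. Taylor's theorem gives $Y_t-f(\mu)=A/t+O_*(t^{-1})$. By the martingale property,
$$\mathbb EA=0,\qquad \mathbb EA^2=\sum_i\frac{w_i(\mu)^2\sigma_i^2}{p_i^2}\,\mathbb EN_i .$$
Thus the squared bias is $O(t^{-2})$, and the mean squared error is $C(p)/t+O(t^{-3/2})$.

**Second-order expansion.** Suppose $\sigma_i\ne\bar\sigma$ for all $i$. Each $w_i$ has constant sign and a Lipschitz derivative, so $\pi$ has a Lipschitz derivative near $\theta$ in $\Theta$. By compactness, its linearization at $\theta$ has error $O(\|\theta'-\theta\|_2^2)$ for all $\theta'\in\Theta$. Lemma A.1 and (A.3) give
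$$N_i=tp_i+\ell_i(Z(t))+O_*(1)$$
for fixed linear forms $\ell_i$. Hence $\mathbb EN_i=tp_i+O(1)$ and $\mathbb EA^2=tC(p)+O(1)$. Moreover,
$$\hat\mu_i-\mu_i=\frac{S_i}{N_i}=\frac{S_i}{tp_i}-\frac{S_i\,\ell_i(Z(t))}{(tp_i)^2}+O_*(t^{-3/2}).$$
Since the Hessian is Lipschitz, $Y_t-f(\mu)=A/t+B/t^2+O_*(t^{-3/2})$, where $B$ is a fixed quadratic form in $Z(t)$. Therefore
$$\mathbb E(Y_t-f(\mu))^2=\frac{C(p)}t+\frac{2\mathbb E[AB]}{t^3}+O(t^{-2}).$$

**Cross term.** It remains to show $\mathbb E[AB]=O(t)$. Cubes of linear forms span the cubic forms, so it suffices to consider $\mathbb E\zeta(t)^3$ for a linear form $\zeta$ of $Z$. We use the third-moment calculation for stopped sums (cf. Chow et al., 1965).

Let $v_i$ be the conditional variance of the increment of $\zeta$ when component $i$ is sampled. Let $i_r$ be the component chosen for sample $r$. Expanding the cube one step at a time and using the martingale property,
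$$\mathbb E\zeta(t)^3=O(t)+3\sum_{r\le t}\mathbb E[\zeta(r-1)v_{i_r}]
=O(t)+3\sum_iv_i\,\mathbb E[\zeta(t)N_i(t)] .$$
Since $\mathbb E\zeta(t)=0$, we may replace $N_i(t)$ by $N_i(t)-tp_i$. Each remaining expectation is then $O(t)$ by (A.3) and Cauchy–Schwarz.

Finally, if $\bar\sigma\le\min_i\sigma_i$, then $p_i\propto|w_i(\mu)|\sigma_i$ and $C(p)=C_\star$. ∎

### A.3 Proof of Lemma 3.4 (Regularized Variance)

Let $\xi_l=\frac12(X_{il}-X'_{il})^2\in[0,1]$, which has mean $\sigma_i^2$. The first claim follows from $\mathbb E\tilde\sigma_i^2=\sigma_i^2+1/m$ and Jensen's inequality.

For the second, add an independent copy $\xi_{m+1}$. By exchangeability, with $0/0=0$,
$$\mathbb E\frac{\sigma_i^2}{\tilde\sigma_i^2}=m\,\mathbb E\frac{\xi_{m+1}}{1+\sum_{l\le m}\xi_l}\le m\,\mathbb E\frac{\xi_{m+1}}{\sum_{l\le m+1}\xi_l}\le\frac m{m+1}.$$
Jensen's inequality gives $\mathbb E[\sigma_i/\tilde\sigma_i]\le1$. ∎

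### A.4 Proof of Proposition 3.5 (Risk at a Given Pilot Size)

Let $d$ be the error of the mean of a batch of size $m$. Its coordinates are independent and centered, with variance at most $1/(4m)$. Integrating Hoeffding's inequality gives $\mathbb Ed_i^{2k}\le2\,k!/(2m)^k$. Thus
$$\mathbb Ed_i^4\le\frac1{m^2},\qquad \mathbb E\|d\|_2^2\le\frac n{4m},\qquad \mathbb E\|d\|_2^4\le\frac{n^2}{m^2},\qquad \mathbb E\|d\|_2^6\le\frac{2n^3}{m^3}.\tag{A.4}$$

Condition on the search. Put $d=\mu-x$, $u=U-\mu$, $v=V-\mu$ and $H=H_f(x)$. Then
$$\hat Y-f(\mu)=w(x)^\top(\bar X-\mu)+Q+r,$$
where
$$Q=\tfrac12\big(u^\top Hv+u^\top Hd+d^\top Hv\big),\qquad r=f(x)+w(x)^\top d+\tfrac12d^\top Hd-f(\mu).$$
The pilot determines the greedy counts, so the first term is centered given the pilot. The term $Q$ is centered given $x$, and $r$ is a function of $x$. The three terms are therefore orthogonal in $L^2$.

**Curvature terms.** The three summands of $2Q$ are orthogonal, and each has second moment at most $M^2n/(16m^2)$. Also $|r|\le\min\{M\|d\|_2^2,L\|d\|_2^3/6\}$. By (A.4), $\mathbb EQ^2+\mathbb Er^2\le\Phi(m)$.

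**Leading term.** Let $a_i=|w_i(x)|\tilde\sigma_i$. The final counts satisfy $a_i(N_j-1)\le a_jN_i$. This is trivial if $N_j=1$, and otherwise follows from the last selection of $j$. The search and the pilot use at most $7nm$ samples, so summing over $j$ gives $a_i(T-8nm)\le N_i\sum_ja_j$. The conditional second moment of the leading term is thus
$$\sum_i\frac{w_i(x)^2\sigma_i^2}{N_i}\le\frac1{T-8nm}\sum_{i,j}|w_i(x)||w_j(x)|\frac{\sigma_i^2\tilde\sigma_j}{\tilde\sigma_i}.$$

By Lemma 3.4 and independence, $\mathbb E[\sigma_i^2\tilde\sigma_j/\tilde\sigma_i]\le\sigma_i(\sigma_j+m^{-1/2})$ for $i\ne j$. The same bound is trivial for $i=j$. Given $x$, the double sum therefore has expectation at most
$$\Big(\sum_i|w_i(x)|\Big(\sigma_i+\frac1{2\sqrt m}\Big)\Big)^2\le\Big(\sqrt{C_\star}+\frac G{2\sqrt m}+\|w(x)-w(\mu)\|_1\Big)^2 .$$
Finally, $\|w(x)-w(\mu)\|_1\le M\sqrt n\|d\|_2$ has $L^2$ norm at most $Mn/(2\sqrt m)$. Minkowski's inequality finishes the proof. ∎

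### A.5 Proof of Theorem 3.6 (Variance Decay of DeVarDE)

The first bound increases with $G$, so we prove it for $G=\|w(\mu)\|_1$, possibly zero. Write $\Psi(m)=G^2nm/T^2$.

**Excess at a given pilot size.** For $m\in\mathcal M$ we have $(T-8nm)^{-1}\le(1+16nm/T)/T\le2/T$, and
$$\frac{G^2}{\sqrt m\,T}\le\Psi(m),\qquad \frac{GMn}{\sqrt m\,T}\le\sqrt{\Psi(m)\Phi(m)},\qquad \frac{M^2n^2}{mT}\le\Phi(m).$$
Expand the square in Proposition 3.5 and use $C_\star\le G^2/4$. The conditional mean squared error is then at most $C_\star/T+7(\Psi(m)+\Phi(m))$.

**The search.** Let $m_*$ minimize $\Psi+\Phi$ on $\mathcal M$, with value $R_*$. If $R_*=0$, then $G=M=0$ and the claim is immediate. Otherwise, imagine that all the $y_m$ are drawn in advance, and let $\hat m$ be the selected size. Set
$$\hat\Psi(m)=\|w(y_m)\|_1^2\,\frac{nm}{T^2},\qquad
e_m=\Big|\sqrt{\hat\Psi(m)}-\sqrt{\Psi(m)}\Big|\le\frac{Mn\sqrt m}T\|y_m-\mu\|_2 .$$
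By (A.4), $\mathbb Ee_m^4\le(M^2n^3/T^2)^2\le\Phi(m_*)^2\le R_*^2$.

Suppose $\Phi(m)>4R_*$. Then $m<m_*$, so $\Psi(m)\le R_*$. Stopping at $m$ requires $\hat\Psi(m)\ge\Phi(m)$, and hence $e_m\ge\frac12\sqrt{\Phi(m)}$. Markov's inequality gives
$$\Pr(\hat m=m)\le16R_*^2/\Phi(m)^2 .$$

Suppose $\Psi(m)>8R_*$. Then $m/2\ge m_*$. Reaching $m$ requires $\hat\Psi(m/2)<\Phi(m/2)\le R_*$, and hence $e_{m/2}\ge\frac12\sqrt{\Psi(m/2)}$. Thus
$$\Pr(\hat m=m)\le64R_*^2/\Psi(m)^2 .$$

At each step of the grid, $\Psi$ doubles and $\Phi$ falls by a factor of at least four. Summing the two geometric series gives $\mathbb E[\Psi(\hat m)+\Phi(\hat m)]\le CR_*$. This proves the first bound.

**The rate.** Now let $G>0$ be any upper bound on $\|w(\mu)\|_1$, and suppose $\varepsilon\le1$. The grid contains a point $m=\eta T/n$ with $\varepsilon/32\le\eta\le2\varepsilon$. Indeed, if $\varepsilon\le1/32$, take the first point that is at least $\varepsilon T/n$, and otherwise take the last point. For this $m$,
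$$\frac T{G^2}\big(\Psi(m)+\Phi(m)\big)=\eta+\frac{\varepsilon_2^3}{\eta^2}+\min\Big\{\frac{M^2n^4}{G^2T\eta^2},\frac{L^2n^6}{G^2T^2\eta^3}\Big\}\le C\varepsilon .\qquad∎$$

### A.6 Auxiliary exposure lemma

Fix $0<\delta\le1/4$. Let $(z_0,z_1)$ be either the *central pair* $(\frac12,\frac12+\delta)$ or the *rare pair* $(0,\delta^2)$. A *hidden component* is Bernoulli with mean $z_{b_i}$, where the bit vector $b$ is drawn from some prior. There may also be an *anchor* component, which is Bernoulli with an independent mean $\mu_1$ uniform on $[0,1]$.

Put $m_0=\lfloor2^{-14}\delta^{-2}\rfloor$. The two possible laws of the first $m_0$ observations of a hidden component are within total variation $1/80$. For the central pair, the divergence per observation is at most $4\delta^2$, and Pinsker's inequality gives the bound $\sqrt{2m_0\delta^2}<1/80$. For the rare pair, the bound is $m_0\delta^2$.

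The two laws can therefore be written as $\frac{79}{80}P+\frac1{80}P_0$ and $\frac{79}{80}P+\frac1{80}P_1$. We generate the data accordingly. Each hidden component is *marked* with probability $1/80$, independently of the other marks and of $(\mu_1,b)$. Its first $m_0$ observations come from $P_{b_i}$ if it is marked and from $P$ otherwise. Later observations are independent Bernoulli variables with mean $z_{b_i}$.

Run any method. Call a hidden component *heavy* if it is sampled more than $m_0$ times, and *exposed* if it is marked or heavy. Let $k_{\rm h}$ and $k_{\rm u}$ be the numbers of heavy and unexposed hidden components. Let $\mathcal G$ be generated by the method's random seed, its observations, the marks, and the bits of the exposed components.

**Lemma A.2 (Exposure).** *Given $\mathcal G$, the vector $b$ has its prior law conditioned on the exposed bits, with the exposed set treated as fixed. If there is an anchor, then $\mu_1$ is conditionally independent of $b$, and*
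$$\operatorname{Var}(\mu_1\mid\mathcal G)=\frac{\mathbb E[\sigma_1^2\mid\mathcal G]}{N_1+2}.$$

*Proof.* Fix the seed, and consider a possible record of observations, marks and exposed bits. The record determines all selections and the exposed set. Its probability given $(\mu_1,b)$ is a product over components.

An unexposed component contributes the $P$-probability of its observed prefix, which does not depend on $b$. An exposed component contributes a constant times the indicator that $b_i$ equals the recorded bit. The anchor contributes $\mu_1^s(1-\mu_1)^{N_1-s}$, where $s$ is its number of successes.

Bayes' formula gives the stated law of $b$, the conditional independence, and a $\operatorname{Beta}(s+1,N_1-s+1)$ law for $\mu_1$. The variance of this law equals the mean of $\mu_1(1-\mu_1)$ divided by $N_1+2$. ∎

### A.7 Proof of Theorem 3.7 (Minimax Remainder)

The upper bound is Theorem 3.6. For the lower bound, let $c_0\le1/32$ be a small universal constant and assume $T\ge n/c_0^3$.

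We may assume $\varepsilon\le c_0$. Otherwise, decrease $M$ continuously until $\varepsilon=c_0$. This is possible because $\varepsilon=\varepsilon_1\le c_0$ at $M=0$, and it only shrinks the function class.

**Step 1 (A bound that keeps the leading constant).** Let component 1 be the anchor, and let the other $k=n-1\ge n/2$ components be hidden. Put $g=G/2$ and
$$f(x)=gx_1+\psi(x_2,\dots,x_n).$$
In each construction below, $f\in\mathcal F(M,L)$ and $\|\nabla\psi\|_1\le g$ on the support of the prior. All instances in that support are therefore admissible.

Let $S=\sum_{i\ge2}|w_i(\mu)|\sigma_i\le g/2$. Then $C_\star=(g\sigma_1+S)^2\le g^2\sigma_1^2+2gS$. By Lemma A.2, the Bayes risk of any method is at least
$$\mathbb E\Big[\frac{g^2\sigma_1^2}{N_1+2}\Big]+\mathbb E\operatorname{Var}(\psi\mid\mathcal G),$$
where $\psi$ is evaluated at the true means. Convexity gives
$$\frac1{N_1+2}\ge\frac1T+\frac{T-N_1-2}{T^2}.$$
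Also $T-N_1\ge2^{-14}\delta^{-2}k_{\rm h}$ and $\mathbb E\sigma_1^2=1/6$. Subtracting $\mathbb EC_\star/T$, and writing $\gamma=2^{-14}g^2/(\delta T)^2$, we find that the worst-case excess of the method is at least
$$\mathbb E\big[\gamma\sigma_1^2k_{\rm h}+\operatorname{Var}(\psi\mid\mathcal G)\big]-\frac{2g\,\mathbb ES}T-\frac{g^2}{3T^2}.\tag{A.5}$$

We show that the first two terms together are at least $cg^2\varepsilon/T$, with $c$ independent of $c_0$. Since $1/T\le\varepsilon_1^3\le c_0^2\varepsilon$, a small enough $c_0$ then absorbs the last term.

**Step 2 (The case $\varepsilon=\max(\varepsilon_1,\varepsilon_2)$).** Set
$$\kappa=\max(g/n,M/2),\qquad \delta=\Big(\frac{32g}{\kappa T}\Big)^{1/3},\qquad q=2^{-24}.$$
Then $n\kappa\delta=32^{1/3}g\varepsilon$. It follows that $\delta\le1/4$ and $2n\kappa\delta\le g$. Let the bits be i.i.d. Bernoulli$(q)$.

If $\kappa=g/n$, use the rare pair and $\psi=\kappa\sum_{i\ge2}x_i$. Otherwise, use the central pair and $\psi=\kappa\sum_{i\ge2}(x_i-\frac12)^2$. Both choices meet the requirements of Step 1. At the true means, both satisfy
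$$\psi=\kappa\delta^2\sum_ib_i,\qquad S\le\kappa\delta\sum_ib_i .$$

The choice of $\delta$ gives $\gamma=q\kappa^2\delta^4=2^{-19}g\kappa\delta/T$. By Lemma A.2,
$$\operatorname{Var}(\psi\mid\mathcal G)=(1-q)\gamma k_{\rm u}\ge\gamma\sigma_1^2k_{\rm u}.$$
The sum $k_{\rm h}+k_{\rm u}$ is at least the number of unmarked hidden components. That number is independent of $\mu_1$ and has mean $79k/80$. The first two terms of (A.5) are therefore at least
$$\frac{\gamma k}8-\frac{2qkg\kappa\delta}T=2^{-23}\,\frac{kg\kappa\delta}T\ge c\,\frac{g^2\varepsilon}T .$$

**Step 3 (A code).** We claim that for some $r\ge1$ there is a matrix $A\in\mathbb F_2^{k\times r}$ such that:

1. $Az$ has Hamming weight greater than $k/20$ for every $z\ne0$;
2. $(1,0,\dots,0)$ is not a sum of at most $k/20$ rows of $A$.

For $k<20$, take $r=1$ and the all-ones column. For $k\ge20$, we use the Gilbert–Varshamov argument with $r=\lceil k/2\rceil$ and $A$ uniformly random. At most $2^{0.3k}$ vectors in $\mathbb F_2^k$ have weight at most $k/20$. The probability that either property fails is thus at most
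$$2^{r+0.3k-k}+2^{0.3k-r}\le(\sqrt2+1)\,2^{-0.2k}<1 .$$

Fix such an $A$, and let $b=Az$ with $z$ uniform on $\mathbb F_2^r$. By property 2, the first coordinate $z^{(1)}$ remains uniform given any set of at most $k/20$ bits of $b$.

**Step 4 (The case $\varepsilon=\varepsilon_3$).** Use this prior and the central pair, with
$$\delta^2=\frac n{\varepsilon T}\le\varepsilon^2,\qquad \varrho=\delta\sqrt{k/80}.$$
By property 1, the possible hidden mean vectors $\mu_z=\frac12\mathbf 1+\delta Az$ are more than $2\varrho$ apart.

Fix a smooth function $\chi$ on $\mathbb R$ with $\chi(0)=1$ and $\chi=0$ on $[\frac12,\infty)$. Let $\varphi(y)=\chi(\|y\|_2^2)$. Its Hessian is $2\chi'I+4\chi''yy^\top$. Its second and third derivatives therefore have operator norm at most some $C_0$ that does not depend on the dimension. Define
$$\psi(y)=h\sum_{z:\,z^{(1)}=1}\varphi\Big(\frac{y-\mu_z}\varrho\Big),\qquad h=\frac{\min(M\varrho^2,L\varrho^3)}{C_0}.$$
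The summands have disjoint supports, so $f\in\mathcal F(M,L)$. Moreover $\psi(\mu_z)=hz^{(1)}$ and $\nabla\psi(\mu_z)=0$, so $S=0$.

By Markov's inequality, at most $k/40$ components are marked with probability at least $1/2$. This event is independent of $\mu_1$. On it, either $k_{\rm h}>k/40$, or at most $k/20$ components are exposed. In the latter case, Lemma A.2 and Step 3 give $\operatorname{Var}(\psi\mid\mathcal G)=h^2/4\ge\sigma_1^2h^2$. The first term of (A.5) is thus at least $\frac1{12}\min(\gamma k/40,h^2)$.

Finally, $\gamma k\ge cg^2\varepsilon/T$. Since $\varrho^2\ge cn^2/(\varepsilon T)$ and $\varepsilon=\varepsilon_3$,
$$h^2\ge c\min\Big\{\frac{M^2n^4}{\varepsilon^2T^2},\frac{L^2n^6}{\varepsilon^3T^3}\Big\}\ge c\,\frac{G^2\varepsilon}T .\qquad∎$$

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1 (Variance Decay of DeVarDE–LSE)

Put $\alpha=1/(m\tau^2)$. The assumption on $T$ gives $\varepsilon_\tau\le1/32$. The choice of $m$ gives
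$$\alpha\le\varepsilon_\tau,\qquad m^{-1/2}\le\varepsilon_\tau,\qquad Km/T\le2\varepsilon_\tau .$$

**Step 1 (Overflow).** The total $\sum_iN_i$ is Poisson with mean $T-4Km$. By the Chernoff bound, it exceeds $T-3Km$ with probability at most
$$e^{-(Km)^2/(2T)}\le e^{-T^{1/3}/2}\le C\varepsilon_\tau/T .$$
On that event the error $|f(x)-f(\mu)|$ is at most one. It therefore suffices to analyze the product estimator without the cap.

**Step 2 (Moments).** Condition on $x$ and $\tilde\sigma$. Write $w=w(\mu)$, $\Delta=x-\mu$ and $u_{il}=(X_{il}-x_i)/(\tau\lambda_i)$, so that $|u_{il}|\le\alpha\le1/32$. Then $\hat Y-f(\mu)=\tau\log R$, where
$$R=\sum_iw_iR_i,\qquad R_i=e^{\Delta_i/\tau}\prod_{l\le N_i}(1+u_{il}).$$
The $R_i$ are positive and independent. For real $s$, the Poisson generating function gives
$$\mathbb ER_i^s=\exp\big(\lambda_i\,\mathbb E[(1+u_{i1})^s-1-su_{i1}]\big).$$
Let $v_i=\lambda_i\mathbb Eu_{i1}^2=(\sigma_i^2+\Delta_i^2)/(\tau^2\lambda_i)\le\alpha$. Taking $s=1,2,-1,-2$ yields
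$$\mathbb ER_i=1,\qquad \mathbb ER_i^2=e^{v_i},\qquad \mathbb ER_i^{-1}\le e^{v_i/(1-\alpha)},\qquad \mathbb ER_i^{-2}\le e^{4\alpha}.$$

**Step 3 (The logarithm).** Let $R^{(i)}$ be $R$ with $R_i$ replaced by $1$. It is independent of $R_i$. Since $(\log R)^2\le R-2+R^{-1}$ and $\mathbb ER=1$,
$$\mathbb E(\log R)^2\le\mathbb E\frac{1-R}R
=\sum_iw_i\,\mathbb E\Big[(1-R_i)\Big(\frac1R-\frac1{R^{(i)}}\Big)\Big]
=\sum_iw_i^2\,\mathbb E\frac{(R_i-1)^2}{RR^{(i)}} .$$
The weighted AM–GM inequality gives $RR^{(i)}\ge R_i^{w_i}\prod_{j\ne i}R_j^{2w_j}$. By Jensen's inequality, $\prod_{j\ne i}\mathbb ER_j^{-2w_j}\le e^{4\alpha}$. Also $R_i^{-w_i}\le1-w_i+w_i/R_i$, so
$$\mathbb E\big[(R_i-1)^2R_i^{-w_i}\big]\le(1-w_i)(\mathbb ER_i^2-1)+w_i(\mathbb ER_i^{-1}-1)\le(1+C\alpha)v_i .$$
The conditional mean squared error is therefore at most
$$(1+C\alpha)\sum_i\frac{w_i^2(\sigma_i^2+\Delta_i^2)}{\lambda_i}.$$

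**Step 4 (Averaging over the pilot).** We have $w_j(x)/w_i(x)=(w_j/w_i)e^{(\Delta_j-\Delta_i)/\tau}$. The last sum is thus at most
$$\frac1{T-5Km}\sum_{i,j}w_iw_j\Gamma_{ij},\qquad
\Gamma_{ij}=(\sigma_i^2+\Delta_i^2)\,e^{(\Delta_j-\Delta_i)/\tau}\,\frac{\tilde\sigma_j}{\tilde\sigma_i}.$$

Hoeffding's lemma gives $\mathbb Ee^{s\Delta_i/\tau}\le e^{s^2\alpha/8}$. For $i\ne j$, independence and Lemma 3.4 bound the contribution of $\sigma_i^2$ to $\mathbb E\Gamma_{ij}$ by $e^{\alpha/4}\sigma_i(\sigma_j+m^{-1/2})$.

By Cauchy–Schwarz and (A.4), $\mathbb E[\Delta_i^2e^{-\Delta_i/\tau}]\le C/m$. Since $\tilde\sigma_j/\tilde\sigma_i\le2\sqrt m$, the contribution of $\Delta_i^2$ is at most $Cm^{-1/2}$. For $i=j$ we have $\mathbb E\Gamma_{ii}=\sigma_i^2(1+1/m)$.

In all cases, $\mathbb E\Gamma_{ij}\le\sigma_i\sigma_j+C\varepsilon_\tau$. Since $\sum_iw_i=1$ and $C_\star\le1/4$, the mean squared error of the uncapped estimator is at most
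$$\frac{(1+C\varepsilon_\tau)(C_\star+C\varepsilon_\tau)}{T(1-10\varepsilon_\tau)}\le\frac{C_\star+C'\varepsilon_\tau}T .\qquad∎$$

### B.2 Proof of Theorem 4.2 (Necessary Budget)

Let $a\ge1$ be a constant chosen below. Set $c_1=2^{-16}a^{-2}$, $\tau_0=\sqrt{c_1}$ and $K_0=e^a$. Apply Lemma A.2 with no anchor and with all $K$ arms hidden. Use the central pair with $\delta=a\tau\le1/4$, and i.i.d. Bernoulli$(q)$ bits with $q=e^{-a}$. Put $\ell=Kq\ge1$.

There are at most $2^{14}\delta^2T\le K/4$ heavy arms, so $\mathbb Ek_{\rm u}\ge K/2$. With $B=\sum_ib_i$,
$$f(\mu)=F(B),\qquad F(y)=\tfrac12+\tau\log\big(K+(e^a-1)y\big).$$
Let $B'$ be a conditionally independent copy of $B$ given $\mathcal G$. Both have marginal law $\operatorname{Binomial}(K,q)$, and
$$\mathbb E(B-B')^2=2q(1-q)\,\mathbb Ek_{\rm u}\ge\ell/2 .$$

Put $W=2\ell+B+B'$. Since $K/(e^a-1)\le2\ell$, the mean value theorem gives $|F(B)-F(B')|\ge\tau|B-B'|/W$. Binomial fourth moments give $\|B-B'\|_{L^4}\le C\sqrt\ell$ and $\|W\|_{L^4}\le C\ell$. By Cauchy–Schwarz, the Bayes risk is at least
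$$\mathbb E\operatorname{Var}(F(B)\mid\mathcal G)\ge\frac{\tau^2}2\,\mathbb E\frac{(B-B')^2}{W^2}
\ge\frac{\tau^2}2\,\frac{\big(\mathbb E(B-B')^2\big)^2}{\mathbb E[(B-B')^2W^2]}\ge\frac{c\tau^2}\ell=\frac{c\tau^2e^a}K,$$
where $c$ does not depend on $a$.

Since $T\ge c_1K/(2\tau^2)$, the Bayes risk is at least $2^{-17}c\,e^aa^{-2}/T$. This exceeds $1/T$ for a sufficiently large universal $a$. Finally, $C_\star\le1/4$ on every instance. ∎
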